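\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Obj}{\mathrm{Obj}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Premiums, Discounts, and Flat Prices for the Cloud\\ under Arbitrary Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A flat price per time step is known to perform nearly as well as a table of prices by job length when jobs arrive at a steady rate. We study this comparison when arrival times are arbitrary and each job has an arbitrary set of eligible servers. We assume that jobs are i.i.d.\ and independent of the arrivals, that a job is lost if no eligible server is free, and that the server is chosen without looking at the job. When the value per time step is independent of the length, we prove two results for both welfare and revenue. First, a flat price obtains $1/4$ of what any table with a \emph{premium} for longer jobs obtains. If every job can use every server, it obtains $1/3$, and this is tight. Second, every table is approximated to within a factor of $10$ by one with a \emph{discount} for longer jobs. Discounts cannot be dispensed with, since a flat price can lose a factor arbitrarily close to the maximum job length $L$. For welfare, even when values and lengths are correlated, the worst-case loss of a menu of $d$ two-part tariffs against the best table is $\Theta(z/\log z)$, where $z=2+(\log_2L)/d$.
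\end{abstract}

\section{Introduction}

Cloud providers commonly charge a flat price per hour. Some products depart from this rule by charging long jobs a premium per hour, and others by giving them a discount. Kash, Key, and Suksompong~\cite{KKS} asked how much such departures can be worth. They showed that on one server, a flat price obtains half of the welfare or revenue of any table of prices by job length. In their model, each time step independently brings at most one job, with a fixed probability. They asked what happens when a job may use any of several servers, when several jobs arrive together, and when welfare and revenue both matter.

The assumption on arrivals deserves particular attention, because cloud demand comes in batches and follows daily cycles~\cite{Furman}. We remove it entirely. Arrival times may be chosen by an adversary or generated by any random process, and each job may have its own set of eligible servers. We retain the assumptions that jobs are i.i.d.\ and independent of the arrivals, and that they cannot wait. The scheduler may choose any free eligible server, but does so without looking at the job. As in~\cite{KKS}, the benchmark is a fixed table, and the value per time step is independent of the length unless we say otherwise.

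In this generality, premiums and discounts behave very differently. The reason to charge a premium is that a long job keeps later jobs out. We show that this is never worth more than a constant factor. If the price per step in a table is nondecreasing in the length, then one of its prices, used alone, obtains $1/4$ of its welfare or revenue. When all servers are eligible for all jobs, the fraction is $1/3$, which is the best possible (Theorem~\ref{thm:premium}). One explicit lottery over the prices gives these guarantees in expectation for both objectives at once, and it does not depend on the arrivals or the servers.

The reason to give a discount is that a short job can take a server during a burst and leave it idle afterwards. This can be worth a factor as large as the maximum job length $L$. However, we show that discounts capture everything that a table can do, up to a constant: every table is approximated to within a factor of $10$ by one whose price per step is nonincreasing (Theorem~\ref{thm:discount}). For welfare, a concave tariff achieves the same factor even if values and lengths are correlated (Theorem~\ref{thm:correlated}).

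We then determine how complex the discount must be. A \emph{plan} consists of a fee per job and a price per step. For welfare, the worst-case loss of a menu of $d$ plans is $\Theta(z/\log z)$ with $z=2+(\log_2L)/d$ (Theorem~\ref{thm:plans}). Thus adding one fee to a flat price reduces the loss from $\Theta(L)$ to $\Theta(\log L/\log\log L)$, and $\Theta(\log L)$ plans are necessary and sufficient for a constant loss. Finally, we identify, up to constants, the worst-case loss of a flat price in each individual system (Theorem~\ref{thm:when}).

The results on discounts rest on a property of loss systems that may be of separate interest. Whatever the arrivals, the congestion that a job causes can be accounted for, up to a constant factor, by a concave function of its length (Lemma~\ref{lem:charge}).

\subsection{Related work}

The closest work is~\cite{KKS}. We take from it the benchmark and the idea of choosing the flat price from the table. Boodaghians et al.~\cite{Bood} computed state-dependent tables for one server that receives one job per step.

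Guarantees for static prices on a pool of servers have mostly been proved for Poisson arrivals, where occupancy depends on job lengths only through their mean~\cite{Sev}. Levi and Radovanovi\'c~\cite{LR} compared static admission rules with a linear program. Besbes et al.~\cite{BES} and Elmachtoub and Shi~\cite{ES} showed that for regular value distributions, one static price per customer class obtains $15/19$ of the revenue of optimal dynamic pricing. Ashok Krishnan et al.~\cite{AK} gave asymptotic results for renewal arrivals. These papers have stronger benchmarks than ours and much more restricted arrivals.

Other work permits irregular demand and responds with rules that vary over time. Chawla et al.~\cite{Chawla} used time-of-use prices in large systems with known demand distributions. Ekbatani et al.~\cite{Ekb} obtained asymptotically optimal logarithmic competitive ratios for adversarial jobs and large capacities. To our knowledge, flat prices and fixed tables have not been compared under arbitrary arrivals. Concave tariffs and menus of two-part tariffs are classical instruments of price discrimination~\cite{Wilson}; in our setting they are needed even for welfare.

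On the technical side, Lemma~\ref{lem:cover} builds on the coupling by which Gong et al.~\cite{Gong} showed that a greedy policy for reusable resources is $1/2$-competitive. They compare two policies under the same length distribution. We compare different length distributions, and cover one job by a block of jobs. The proof of Lemma~\ref{lem:charge} uses a quadratic energy, in the spirit of capacity estimates for hitting probabilities~\cite{BPP}. It bounds this energy with the mass-shifting argument of Motzkin and Straus~\cite{MS}, through an inequality related to the 123 theorem of Alon and Yuster~\cite{AY}. Our passage from congestion charges to prices resembles the balancing of revenue and surplus in~\cite{FGL}.

\section{Preliminaries}

An \emph{environment} consists of a finite set of servers, a list of requests, and a scheduler. Requests $j=1,\dots,N$ have integer arrival times $t_1\le\dots\le t_N$ and nonempty sets $\Gamma_j$ of eligible servers. Any number of requests may arrive in the same step. The list may be random, with $0<\E N<\infty$. We call the environment a \emph{pool} if every server is eligible for every request.

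Each request carries a job, which has a length and a value $v\ge0$ per time step, with $\E v<\infty$. Jobs are i.i.d.\ and independent of the list. The possible lengths are integers $1\le a_1<\dots<a_n\le L$, with probabilities $r_1,\dots,r_n>0$. Unless stated otherwise, $v$ is independent of the length. We write
\[
q(x)=\Pr[v\ge x],\qquad w_i=r_ia_i,\qquad W=\sum_iw_i .
\]

A \emph{table} $p=(p_1,\dots,p_n)$ sets a price $p_i\ge0$ per step for jobs of length $a_i$. It is a \emph{premium table} if $p_1\le\dots\le p_n$, a \emph{discount table} if $p_1\ge\dots\ge p_n$, and a \emph{flat price} if it is both. A \emph{tariff} $P$ specifies the total charge $P(a)$ for length $a$, and so corresponds to the table $p_i=P(a_i)/a_i$.

All servers are initially free, and requests are processed in order. If no server in $\Gamma_j$ is free, request $j$ is lost. Otherwise the scheduler \emph{offers} it a free server in $\Gamma_j$. The choice may depend on the list, the schedule so far, and the scheduler's own random bits, but not on the current or future jobs. A job of length $a_i$ accepts the offer if $v\ge p_i$. The server then becomes busy at once and is next free in step $t_j+a_i$.

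The \emph{mark} of a job is its length if it would accept an offer, and $0$ otherwise. The distribution of the mark is described by the \emph{profile} $\nu$ of the table, where $\nu(a)$ is the probability of mark $a\in\{1,\dots,L\}$. Under independence, $\nu(a_i)=r_iq(p_i)$. We call any nonnegative $\nu$ of total mass at most $1$ a profile, and write $\ip{\nu}{g}=\sum_{a=1}^L\nu(a)g(a)$. The schedule depends on the jobs only through their marks. Hence the expected number of offers in a given environment is a function of the profile, which we denote by $\alpha(\nu)>0$.

An \emph{objective} is expected total welfare, expected total revenue, or a convex combination of the two. Whether a request receives an offer is independent of its own job, so
\begin{equation}\label{eq:obj}
\Obj(p)=\alpha(\nu)\,V(p),\qquad\text{where}\quad V(p)=\sum_iw_iR(p_i).
\end{equation}
Here $R(x)$ is $\E[v\mathbf 1\{v\ge x\}]$ for welfare, $xq(x)$ for revenue, or the corresponding combination. If values and lengths are correlated, the same formula holds with the $i$th term conditioned on length $a_i$.

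We write $q_i=q(p_i)$, and let $\nu^i$ be the profile of the flat price $p_i$, so that $\nu^i(a_m)=r_mq_i$. The next lemma reduces guarantees for flat prices to comparisons between numbers of offers.

\begin{lemma}\label{lem:lottery}
Suppose that $\alpha(\nu)\le c_i\,\alpha(\nu^i)$ for all $i$, and that $\sum_iw_ic_i\le cW$. Draw $i$ once, with probability proportional to $w_ic_i$, and use the flat price $p_i$. For every objective, this obtains at least $\Obj(p)/c$ in expectation.
\end{lemma}

\begin{proof}
By \eqref{eq:obj}, the expectation is at least
\[
\sum_i\frac{w_ic_i}{cW}\,\alpha(\nu^i)\,WR(p_i)\ge\frac{\alpha(\nu)}{c}\sum_iw_iR(p_i).\qedhere
\]
\end{proof}

\section{Premium Tables}

In this section we compare flat prices with premium tables. Subsection~\ref{sub:warm} shows that some restriction on the table is necessary. Subsection~\ref{sub:third} proves the guarantee, and Subsection~\ref{sub:ext} treats tables that change over time.

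\subsection{Warm-Up: A Single Burst}\label{sub:warm}

Suppose that there is one server and that $N$ requests arrive in the same step. Every job has value $1$ per step. Its length is $L\ge2$ with probability $\varepsilon$ and $1$ otherwise.

A flat price either accepts the first job or accepts none, so its welfare is at most $1+\varepsilon L$. The discount table $(2,1)$ turns away short jobs until a long one appears, and has revenue $L(1-(1-\varepsilon)^N)$. As $N\to\infty$ and then $\varepsilon\to0$, the ratio tends to $L$. Since revenue never exceeds welfare, this gap holds for every objective.

The table wins here by rejecting short jobs. We will see that no environment gives a similar advantage to a table that favors them.

\subsection{General Approximation}\label{sub:third}

For a profile $\nu$, let $T_\nu(b)=\sum_a\nu(a)\min(a,b)$. The following lemma compares two profiles by a factor that does not involve the arrivals.

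\begin{lemma}\label{lem:cover}
Let $\nu\ne0$ and $\nu'$ be profiles, and let
\[
c=1+\sum_{b=1}^L\bigl(\nu'(b)-\nu(b)\bigr)^+\,\frac{2b}{T_\nu(b)} .
\]
Then $\alpha(\nu)\le c\,\alpha(\nu')$ in every pool, and $\alpha(\nu)\le(c+1)\,\alpha(\nu')$ in every environment.
\end{lemma}

To prove the lemma, we attach to each mark drawn from $\nu'$ a block of marks drawn from $\nu$ whose sum is at least as large. A block contains at most $c$ marks on average. We then couple the two systems so that a block runs on a single server and starts no earlier than the job that it covers. The proof is in Appendix~\ref{app:cover}.

\begin{theorem}\label{thm:premium}
For every job distribution with value independent of length and every premium table $p$, there is a lottery over the flat prices $p_1,\dots,p_n$ that obtains at least $\Obj(p)/3$ in expectation, simultaneously for all objectives and all pools. There is also such a lottery that obtains at least $\Obj(p)/4$ for all objectives and all environments.

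The constant $1/3$ is the best possible over all pools, for each objective, even if we may choose any flat price or any discount table after seeing the arrivals.
\end{theorem}

In particular, once the environment and the objective are fixed, one of the prices $p_i$ achieves the guarantee deterministically.

\begin{proof}
We have $q_1\ge\dots\ge q_n$, and we may assume that $q_1>0$. Let $Z_m=\sum_{i\le m}w_iq_i$, with $Z_0=0$. Then $T_\nu(a_m)\ge Z_m>0$ for $m\ge1$. The profile $\nu^i$ can exceed $\nu$ only at lengths $a_m$ with $m>i$, and there by at most $r_mq_i$. In a pool, Lemma~\ref{lem:cover} therefore gives $\alpha(\nu)\le c_i\alpha(\nu^i)$ with
\[
c_i=1+2q_i\sum_{m>i}\frac{w_m}{Z_m}.
\]
Exchanging the order of summation, we get
\[
\sum_iw_ic_i=W+2\sum_mw_m\frac{Z_{m-1}}{Z_m}\le3W .
\]
Lemma~\ref{lem:lottery} now proves the first claim. In a general environment we replace $c_i$ by $c_i+1$, and the sum is at most $4W$.

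For tightness, fix $\varepsilon\in(0,1/4)$ and an integer $a\ge1/\varepsilon$. A job has length $a$ with probability $\varepsilon$ and $a+1$ otherwise. Its value is $H=1/(2\varepsilon^2)$ with probability $\varepsilon^3$ and $1$ otherwise. A pool of $k$ servers receives $B=\lfloor(1-\varepsilon)k/\varepsilon\rfloor$ requests in step $0$ and another $B$ in step $a$.

Consider the premium table $(1,H)$. In each of the steps $0$ and $a$, the expected number of jobs that would be running if servers were unlimited is at most
\[
B(\varepsilon+2\varepsilon^3)\le(1-\varepsilon)(1+2\varepsilon^2)k .
\]
The coefficient of $k$ is less than $1$. By the law of large numbers, the probability that any request is lost tends to $0$ as $k\to\infty$. The revenue is therefore at least
\[
(1-o(1))\cdot2Ba\bigl(\varepsilon+(1-\varepsilon)\varepsilon^3H\bigr)=(3-O(\varepsilon)-o(1))\,ka .
\]

Now consider a discount table. If its price for length $a+1$ exceeds $1$, then only jobs of value $H$ accept, and the welfare is at most $2B\varepsilon^3H(a+1)\le k(a+1)$. Otherwise every job of length $a+1$ that receives an offer accepts it. All such jobs are running in step $a$, so the expected number of offers is at most $k/(1-\varepsilon)$. Each offer yields expected welfare at most $(a+1)(1+\varepsilon/2)$. In both cases the welfare is at most $(1+O(\varepsilon))ka$.
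\end{proof}

\subsection{Extension}\label{sub:ext}

Premiums remain of limited use when prices can adapt. Fix the list of requests, and allow each request to have its own known value distribution. Lengths are still i.i.d., and all values and lengths are independent. A \emph{premium mechanism} handles each request using the history but without seeing its job. It either turns the request away, or offers it a free eligible server together with a premium table of the mechanism's choice. A \emph{flat mechanism} is one whose tables are all flat. Both may be randomized.

\begin{theorem}\label{thm:dynamic}
In this setting, for every premium mechanism there is a flat mechanism that obtains $1/4$ of its expected welfare and $1/4$ of its expected revenue from each request.
\end{theorem}

The proof is in Appendix~\ref{app:dynamic}.

\section{Arbitrary Tables}

We now drop the restriction on the table. Subsection~\ref{sub:charge} presents the concave congestion charge, and Subsection~\ref{sub:tenth} uses it to show that discounts suffice. Subsection~\ref{sub:plans} determines how many plans are needed. Subsection~\ref{sub:when} identifies the environments in which no discount is needed.

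\subsection{A concave charge for congestion}\label{sub:charge}

Fix an environment and a profile $\nu$. Let $x_{js}$ be the probability, conditional on the list, that request $j$ is offered server $s$. We measure how closely the offers of a server cluster in time by
\[
Q(a)=\frac1{\alpha(\nu)}\;\E\sum_s\ \sum_{j,j':\,|t_j-t_{j'}|<a}x_{js}x_{j's}\qquad(a=1,\dots,L).
\]
The inner sum is over ordered pairs, including those with $j=j'$, so $Q$ is positive and nondecreasing. For real $b\ge0$, define the \emph{charge}
\[
h(b)=2\min_{a\in\{1,\dots,L\}}\Bigl(1+\frac ba\Bigr)Q(a).
\]
The function $h$ is positive, nondecreasing, and concave. In particular, $h(b)/b$ is nonincreasing.

\begin{lemma}\label{lem:charge}
We have $\ip\nu Q\le2$, and hence $\ip\nu h\le8$. Moreover, every profile $\nu'$ satisfies
\[
\alpha(\nu')\ge\frac{\alpha(\nu)}{2+\ip{\nu'}h}.
\]
\end{lemma}

The first statement holds because a server is busy with probability at most $1$. For the second, we count the offers under $\nu$ that fall on a server that is busy under $\nu'$. This count is bilinear in the offer probabilities of the two systems, and we bound it by the clustering of each system separately. The proof is in Appendix~\ref{app:charge}.

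One consequence is that the number of offers is monotone, up to a constant, in the increasing concave order on marks.

\begin{corollary}\label{cor:order}
Suppose that $\ip{\nu'}g\le K\ip\nu g$ for every nonnegative nondecreasing concave function $g$ on $[0,\infty)$. Then $\alpha(\nu)\le(2+8K)\,\alpha(\nu')$ in every environment.
\end{corollary}

A second consequence lets us set prices as if each job had a production cost. Let $\lambda\ge0$, let $g\ge h$ on $\{1,\dots,L\}$, and let $p'$ be a table with profile $\nu'$. By \eqref{eq:obj} and Lemma~\ref{lem:charge},
\begin{equation}\label{eq:test}
V(p')-\lambda\ip{\nu'}g\ge2\lambda\quad\Longrightarrow\quad\Obj(p')\ge\lambda\,\alpha(\nu).
\end{equation}

\subsection{General approximation by discounts}\label{sub:tenth}

Call a table \emph{monotone} if the total charge $a_ip_i$ is nondecreasing in $i$. Under a monotone discount table, a user can save money neither by padding a job nor by splitting it.

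\begin{theorem}\label{thm:discount}
Assume that value is independent of length. For every table $p$, every objective, and every environment, there is a discount table $p'$ with prices in $\{p_1,\dots,p_n\}$ such that $\Obj(p')\ge\Obj(p)/10$. If $p$ is monotone, then $p'$ can be chosen monotone.

Moreover, for each job distribution, table, and objective, there is a single lottery over such tables that achieves this guarantee in expectation in every environment.
\end{theorem}

\begin{proof}
Let $h$ be the charge for the profile $\nu$ of $p$. Put $\lambda=V(p)/10$ and $\kappa_i=\lambda h(a_i)/a_i$, so that $\kappa_1\ge\dots\ge\kappa_n$. For a table $p'$ with profile $\nu'$, let
\[
\Phi(p')=V(p')-\lambda\ip{\nu'}h=\sum_iw_i\bigl(R(p'_i)-\kappa_i\,q(p'_i)\bigr).
\]
Lemma~\ref{lem:charge} gives $\Phi(p)\ge2\lambda$. Maximize $\Phi$ over the tables with prices in $\{p_1,\dots,p_n\}$, restricting to monotone tables if $p$ is monotone. Among the maximizers, let $p'$ have the smallest sum of prices. By \eqref{eq:test}, $\Obj(p')\ge\Obj(p)/10$.

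Suppose that $p'_i<p'_{i+1}$. We may raise $p'_i$ to $p'_{i+1}$ or lower $p'_{i+1}$ to $p'_i$, and either change preserves monotonicity. Since the first change does not increase $\Phi$,
\[
R(p'_i)-R(p'_{i+1})\ge\kappa_i\bigl(q(p'_i)-q(p'_{i+1})\bigr)\ge\kappa_{i+1}\bigl(q(p'_i)-q(p'_{i+1})\bigr).
\]
Hence the second change does not decrease $\Phi$. It lowers the sum of prices, which is a contradiction. So $p'$ is a discount table.

For the last claim, we may assume that $V(p)>0$. Let $\mathcal D$ be the finite set of permitted discount tables, and associate with each environment the vector $(\Obj(p')/\Obj(p))_{p'\in\mathcal D}$. A random choice between two environments, placed on disjoint sets of servers, is again an environment. The set of these vectors is therefore convex. We have shown that it is disjoint from the open convex set $(-\infty,1/10)^{\mathcal D}$. A separating hyperplane has a nonnegative normal vector, and scaling this vector to sum to $1$ gives the lottery.
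\end{proof}

By the example in Theorem~\ref{thm:premium}, the best constant in Theorem~\ref{thm:discount} lies between $1/10$ and $1/3$. For welfare, we can also dispense with independence.

\begin{theorem}\label{thm:correlated}
Allow the value and length of a job to be correlated. For every table $p$ and every environment, some nonnegative nondecreasing concave tariff obtains at least $1/10$ of the welfare of $p$. If $p$ is a premium table, then some flat price does so.
\end{theorem}

\begin{proof}
Define $\lambda$, $\kappa_i$, and $\Phi(p')=V(p')-\lambda\ip{\nu'}h$ as before. Now $\Phi(p')=\sum_iw_i\phi_i(p'_i)$, where
\[
\phi_i(x)=\E\bigl[(v-\kappa_i)\mathbf 1\{v\ge x\}\mid\text{length }a_i\bigr].
\]
The function $\phi_i$ is nondecreasing up to $\kappa_i$ and nonincreasing from there on. Let $I_i$ be the closed interval between $p_i$ and $\kappa_i$. Any table with $p'_i\in I_i$ for all $i$ has $\Phi(p')\ge\Phi(p)\ge2\lambda$, and so achieves the guarantee by \eqref{eq:test}. The tariff $\lambda h$ gives one such table, namely $p'_i=\kappa_i$.

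If $p$ is a premium table and $i<m$, then $p_i\le p_m$ and $\kappa_i\ge\kappa_m$, so $I_i$ meets $I_m$. Finitely many intervals that meet pairwise have a common point, which we take as the flat price.
\end{proof}

\subsection{The number of plans}\label{sub:plans}

A \emph{$d$-plan tariff} has the form $P(a)=\min_{1\le m\le d}(f_m+u_ma)$ with $f_m,u_m\ge0$. That is, each user takes the cheapest of $d$ combinations of a fee and a price per step.

\begin{theorem}\label{thm:plans}
Let $z=2+(\log_2L)/d$. Over all environments and all job distributions with lengths at most $L$, the worst-case ratio between the welfare of the best table and that of the best $d$-plan tariff is $\Theta(z/\log z)$. For the best flat price, the ratio is $\Theta(L)$. The upper bounds allow value and length to be correlated. The lower bounds hold with one server and with value independent of length.
\end{theorem}

For the upper bound, we keep $d$ of the lines that define the charge $h$. For the lower bound, we place bursts on a Cantor-like set of times, where a job of length $a$ blocks a number of requests proportional to $\sqrt a$. One plan can track this function at only a few scales. The proof is in Appendix~\ref{app:plans}.

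\subsection{When one price is enough}\label{sub:when}

Fix an environment. For an integer $a\le L$ and $0<\rho\le a$, let $A(a,\rho)$ be the expected number of offers under the profile that puts mass $\rho/a$ on the single length $a$. Each offer then brings $\rho$ steps of work on average, whatever $a$ is. Define the \emph{sensitivity} of the environment as
\[
\beta=\sup_{0<\rho\le a\le L}\frac{A(L,\rho)}{A(a,\rho)}\ge1 .
\]
It measures how much more work the system carries when the same demand is packaged into long jobs. It involves neither values nor prices.

\begin{theorem}\label{thm:when}
Fix an environment and an objective. Over all job distributions with lengths at most $L$ and value independent of length, the worst-case ratio between the best table and the best flat price lies between $\beta/216$ and $180\beta$.
\end{theorem}

For steady arrivals, a direct argument extends the factor of $2$ in~\cite{KKS} to arbitrary eligible sets. Call an environment \emph{steady} if it has an ordered finite set of sources, source $\tau$ independently issues a request with eligible set $\Gamma_\tau$ with probability $\pi_\tau$ in each of the steps $1,\dots,T$, and the scheduler does not see future requests.

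\begin{proposition}\label{prop:steady}
Assume that the environment is steady and value is independent of length. For every table $p$, a lottery over the flat prices $p_1,\dots,p_n$ obtains at least $\Obj(p)/(2+L/T)$ in expectation for all objectives.
\end{proposition}

Both proofs are in Appendix~\ref{app:when}.

\section{Conclusion}

We have compared simple prices with fixed tables for i.i.d.\ jobs under arbitrary arrivals. In this model, a premium for long jobs is worth at most a constant factor over a flat price. A discount can be worth much more, and discounts come within a constant factor of every table. A provider that faces bursty demand therefore has a reason to offer discounts that has nothing to do with price discrimination. Several questions remain.

\begin{itemize}
\item Is $1/4$ the right constant in Theorem~\ref{thm:premium} for general eligible sets? What is the right constant in Theorem~\ref{thm:discount}?
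\item Jobs in one batch often have similar lengths~\cite{Furman}. Which of our results survive such dependence between jobs?
\item What changes if jobs can wait, or if the scheduler may use a job's length to choose its server?
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

It suffices to prove the lemma for a fixed list. We construct a run $X$ with profile $\nu$ and a run $Y$ with profile $\nu'$ on one probability space, with independent random bits for their schedulers. A run has the correct distribution as long as, at each offer, the mark has the correct distribution conditional on the history of that run.

\paragraph{Blocks.}
Draw a mark $M$ from $\nu'$ and a mark $S_1$ from $\nu$ under a maximal coupling, so that
\[
\Pr[M=b,\ S_1\ne b]=(\nu'(b)-\nu(b))^+\qquad(b\ge1).
\]
Let $S_2,S_3,\dots$ be further independent marks from $\nu$, and let $D\ge1$ be the least index with $S_1+\dots+S_D\ge M$. We call $(S_1,\dots,S_D)$ a \emph{block covering $M$}.

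Consider the number of independent marks from $\nu$ needed for their sum to reach $b$. Truncating each mark at $b$ does not change this number, and the truncated marks have sum less than $2b$ when we stop. By Wald's identity, the expected number is at most $2b/T_\nu(b)$. If $M=0$ or $M=S_1$, then $D=1$. In the remaining cases we apply the bound to $S_2,S_3,\dots$ with $b=M$. It follows that $\E D\le c$.

We will use the following observation. Suppose that $Y$ starts a job with mark $M$ in step $t$, and that $X$ uses the marks of the covering block for successive offers of one server, none of them before step $t$. If $X$ has used all these marks and the last of them has finished running, then the job in $Y$ has finished too. Indeed, at least $S_1+\dots+S_D\ge M$ steps have passed.

\paragraph{Case 1: A pool of $k$ servers.}
Take an i.i.d.\ sequence of marks $M_1,M_2,\dots$ together with covering blocks, of sizes $D_1,D_2,\dots$. The $m$th offer in $Y$ uses the mark $M_m$. When $X$ offers a server that holds a block with unused marks, it uses the next mark of that block. Otherwise the server takes the first block that no server has taken, and $X$ uses its first mark.

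Reveal $M_m$ when $X$ uses the first mark of block $m$. Then the revealed variables determine whether each block taken so far has unused marks. Conditional on these variables, the next mark that $X$ uses has distribution $\nu$. So both runs have the correct distribution.

We claim that if $X$ takes block $m$ at request $j$, then $Y$ makes at least $m$ offers to requests $1,\dots,j$. Consider the least $m$ for which this fails, and let $s$ be the server that takes the block. By minimality, $Y$ made $m-1$ offers before request $j$, so it makes none to $j$. Thus $Y$ is running $k$ jobs, whose marks are among $M_1,\dots,M_{m-1}$. Again by minimality, $X$ took each of the corresponding blocks no earlier than $Y$ started the job. By the observation, none of these $k$ blocks is finished in $X$. A server takes a new block only when its previous block is finished. These blocks therefore occupy $k$ distinct servers other than $s$, which is impossible.

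Let $N_Y$ be the number of offers in $Y$. By the claim, $X$ makes at most $\sum_{m\le N_Y}D_m$ offers. The event $\{N_Y\ge m\}$ is determined before $M_m$ is used, and so is independent of $D_m$. Hence $\alpha(\nu)\le\E N_Y\cdot\E D\le c\,\alpha(\nu')$.

\paragraph{Case 2: A general environment.}
Give each server an infinite tape of independent marks from $\nu$. The $m$th offer of server $s$ in $X$ reads the $m$th cell of the tape of $s$. This defines $X$, with the correct distribution.

To define $Y$, we process each request first in $Y$ and then in $X$, and maintain an \emph{exposed} prefix of each tape. A cell becomes exposed when $X$ reads it, if it is not exposed already. When $Y$ offers $s$, we call the unexposed cells of the tape of $s$, in order, $S_1,S_2,\dots$. We draw $M$ from its conditional distribution given $S_1$, use it as the mark in $Y$, and expose the block $S_1,\dots,S_D$. At each offer, the unexposed cells are independent marks from $\nu$ conditional on the joint history. So $Y$ has the correct distribution, and it exposes at most $c\,\alpha(\nu')$ cells in expectation. This bounds the expected number of offers in $X$ that read a cell exposed by $Y$.

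Now suppose that $X$ offers $s$ to request $j$ and reads an unexposed cell. Then $X$ has read every block exposed on this tape, and $s$ is free in $X$. Each such block was unread when $Y$ started the job that it covers. By the observation, every job that $Y$ started on $s$ before request $j$ has finished. So $s$ was free in $Y$ when $j$ arrived, and $Y$ made an offer to $j$. The number of offers of this second kind is thus at most the number of offers in $Y$. Altogether, $\alpha(\nu)\le(c+1)\alpha(\nu')$. \qed

\section{Proof of Theorem~\ref{thm:dynamic}}\label{app:dynamic}

We use the standard device of attenuating offers so that they succeed with a prescribed probability~\cite{Alaei,Dick}. For request $j$, the flat mechanism runs a fresh, independent simulation of the premium mechanism up to that request. If the simulation makes no offer to $j$, neither does the flat mechanism. Suppose that the simulation offers server $s$ with table $p$. The flat mechanism draws $i$ with probability $w_i/W$. If $s$ is actually free, it offers $s$ at the flat price $p_i$ with probability $1/(4f_{js})$. Here $f_{js}$ is the probability that $s$ is free under the flat mechanism when $j$ arrives.

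We show by induction on $j$ that $f_{js}\ge1/4$, so that this is well defined. When the bound holds for $j$, the offer is made with probability exactly $1/4$ conditional on the simulation and on $i$. Let $R_j$ be the function $R$ for the value distribution of request $j$. Conditional on the simulation, the request contributes $\frac14\sum_iw_iR_j(p_i)$ to the objective. This is a quarter of its contribution under the premium mechanism, as required.

For the induction, fix $j$ and $s$. Let $r_ix_{j'i}$ be the probability that the premium mechanism starts a job of length $a_i$ on $s$ at request $j'$. Since all its tables are premium tables, $x_{j'i}$ is nonincreasing in $i$. Let $X_i(b)$ be the sum of $x_{j'i}$ over $j'<j$ with $t_j-t_{j'}<b$. We have
\[
\sum_mr_mX_m(a_m)\le1\qquad\text{and}\qquad\sum_{i<m}w_iX_i(a_m)\le2a_m\quad\text{for each }m .
\]
The first sum is the probability that $s$ is busy under the premium mechanism when $j$ arrives. The second is the expected total length of jobs shorter than $a_m$ that start on $s$ in a window of $a_m$ steps, and these jobs occupy disjoint parts of a window of $2a_m$ steps.

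By induction, the flat mechanism starts a job of length $a_m$ on $s$ at request $j'<j$ with probability $\frac{r_m}{4W}\sum_iw_ix_{j'i}$. Using $X_i\le X_m$ for $i\ge m$, we obtain
\[
1-f_{js}=\frac1{4W}\sum_mr_m\sum_iw_iX_i(a_m)\le\frac1{4W}\sum_mr_m\bigl(2a_m+WX_m(a_m)\bigr)\le\frac34 .
\]
This completes the induction. \qed

\section{Proof of Lemma~\ref{lem:charge}}\label{app:charge}

We begin with a deterministic inequality.

\begin{lemma}\label{lem:scale}
Let $x$ and $y$ be nonnegative functions on the integers with finite support. For all positive integers $a,b$ and all $\eta>0$,
\[
\sum_{0\le t-u<b}x_ty_u\le\eta\Bigl\lceil\frac ba\Bigr\rceil\sum_{|t-t'|<a}x_tx_{t'}+\frac1{4\eta}\sum_{|u-u'|<b}y_uy_{u'} .
\]
\end{lemma}

\begin{proof}
Let $\Delta$ be the right side minus the left side. Suppose that the support of $x$ contains distinct points $t,t'$ with $|t-t'|<a$. If we move mass $\delta\in[-x_{t'},x_t]$ from $t$ to $t'$, then $\Delta$ is an affine function of $\delta$, because the coefficient of $\delta^2$ is proportional to $1+1-2=0$. So one of the two extreme moves shrinks the support without increasing $\Delta$. The same argument applies to $y$. We may thus assume that points in the support of $x$ are at least $a$ apart, and points in the support of $y$ are at least $b$ apart.

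The windows $[u,u+b)$, for $u$ in the support of $y$, are now disjoint. Each contains at most $\lceil b/a\rceil$ points of the support of $x$. Hence
\[
y_u\sum_{u\le t<u+b}x_t\le\frac{y_u^2}{4\eta}+\eta\Bigl(\sum_{u\le t<u+b}x_t\Bigr)^2\le\frac{y_u^2}{4\eta}+\eta\Bigl\lceil\frac ba\Bigr\rceil\sum_{u\le t<u+b}x_t^2 .
\]
Summing over the support of $y$ gives $\Delta\ge0$.
\end{proof}

We now prove Lemma~\ref{lem:charge}. Write $\alpha=\alpha(\nu)$ and $\alpha'=\alpha(\nu')$. Conditional on the list, the probability that server $s$ is busy when request $j$ arrives is
\[
B_{js}=\sum_{j'<j}x_{j's}\sum_{a>t_j-t_{j'}}\nu(a).
\]
Indeed, at most one job occupies $s$, and the mark of $j'$ is independent of the event that $j'$ is offered $s$. A busy server is not offered, so $x_{js}+B_{js}\le1$. Separating the terms with $j=j'$ in the definition of $Q$, we get
\[
\alpha\,\ip\nu Q\le\E\sum_{j,s}x_{js}\,(x_{js}+2B_{js})\le2\alpha .
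\]
Thus $\ip\nu Q\le2$. Taking $a=b$ in the definition of $h$ gives $h(b)\le4Q(b)$ for $b\in\{1,\dots,L\}$, so $\ip\nu h\le8$.

Let $y_{js}$, $B'_{js}$, and $Q'$ be the corresponding quantities for $\nu'$. As above, $\ip{\nu'}{Q'}\le2$. A request receives no offer only if all its eligible servers are busy. Hence, for each $s\in\Gamma_j$,
\[
1\le\sum_{s'}y_{js'}+B'_{js}.
\]
Multiply by $x_{js}$, sum over $j$ and $s\in\Gamma_j$, and take expectations. Since $\sum_sx_{js}\le1$,
\[
\alpha\le\alpha'+\sum_b\nu'(b)\;\E\sum_s\ \sum_{j,j':\,0\le t_j-t_{j'}<b}x_{js}y_{j's} .
\]

For each $b$, let $a$ attain the minimum in the definition of $h(b)$. For each server, add up the offer probabilities of requests with the same arrival time, and apply Lemma~\ref{lem:scale}. Since $\lceil b/a\rceil Q(a)\le h(b)/2$, the expectation above is at most $\eta\alpha h(b)/2+\alpha'Q'(b)/(4\eta)$. With $C=\ip{\nu'}h$, we conclude that
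\[
\alpha\le\alpha'+\frac{\eta\alpha C}2+\frac{\alpha'}{2\eta}\qquad\text{for all }\eta>0 .
\]
If $C>0$, then $\eta=1/C$ gives $\alpha\le(2+C)\alpha'$. If $C=0$, then $\eta\to\infty$ gives $\alpha\le\alpha'$. \qed

\section{Proof of Theorem~\ref{thm:plans}}\label{app:plans}

\paragraph{Upper bounds.}
Fix a table $p$ with profile $\nu$, and let $V_i$ be the contribution of length $a_i$ to $V(p)$. For the tariff $\lambda g$, the left side of the hypothesis of \eqref{eq:test} equals $\E(av-\lambda g(a))^+$, where $(a,v)$ is a random job. For any set $I$ of indices, restricting to jobs that have length $a_i$ with $i\in I$ and would accept $p$ shows that
\begin{equation}\label{eq:surplus}
\E(av-\lambda g(a))^+\ge\sum_{i\in I}\bigl(V_i-\lambda\nu(a_i)g(a_i)\bigr).
\end{equation}

For a flat price, take $g(b)=4bQ(1)$. Then $g\ge h$ on $\{1,\dots,L\}$ and $\ip\nu g\le4L\ip\nu Q\le8L$. With $\lambda=V(p)/(2+8L)$, \eqref{eq:surplus} and \eqref{eq:test} show that the ratio is at most $2+8L$.

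For $d$ plans, let $G=\lceil\sqrt z\rceil\ge2$. Divide the lengths into the $M=\lfloor\log_GL\rfloor+1$ ranges $[G^m,G^{m+1})$, $0\le m<M$. Choose a uniformly random set $J$ of $\min(d,M)$ ranges, so that each range is chosen with probability $\theta=\min(d,M)/M$. Let
\[
g(b)=2\min_{m\in J}\Bigl(1+\frac b{G^m}\Bigr)Q(G^m),\qquad\lambda=\frac{V(p)}{2/\theta+4(1+G)} .
\]
Then $\lambda g$ is a $d$-plan tariff and $g\ge h$. For a length $b$ in a chosen range, $g(b)\le2(1+G)Q(b)$. Let $I$ index the lengths in the chosen ranges. The right side of \eqref{eq:surplus} has expectation at least $\theta\,(V(p)-4(1+G)\lambda)=2\lambda$, so some $J$ satisfies the hypothesis of \eqref{eq:test}. Since $1/\theta\le1+(\log_GL)/d\le1+2z/\log_2z$, the ratio is at most
\[
2/\theta+4(1+G)=O(z/\log z).
\]

\paragraph{Lower bounds.}
The bound for flat prices was shown in Subsection~\ref{sub:warm}. For $d$ plans we may assume that $z\ge3$, since the ratio is always at least $1$. Let $K=\lceil z\rceil$ and $n=\lfloor\log L/(2\log K)\rfloor+1$. We use the lengths $K^{2m}\le L$ for $0\le m<n$, and the values $K^{-\ell}$ for $0\le\ell\le n$. A job has type $(m,\ell)$ with probability
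\[
\gamma\,(2K^2)^{-m}(2K)^{\ell},
\]
where $\gamma$ is the normalizing constant. Thus value and length are independent. We have $\gamma\le(2K)^{-n}\le1/(4n)$, so $B=\lfloor1/(4n\gamma)\rfloor$ satisfies $1/(8n)\le B\gamma\le1/(4n)$.

There is one server. A burst of $B$ requests arrives at each time of the form $\sum_{i=0}^{n-2}e_iK^{2i}$ with $e_i\in\{0,\dots,K-1\}$, so $N=BK^{n-1}$. For a profile $\nu$ on our lengths, let $C=\sum_m\nu(K^{2m})BK^m$. We claim that
\begin{equation}\label{eq:cantor}
\alpha(\nu)\ge N(1-C)\qquad\text{and}\qquad\alpha(\nu)\,C\le2N .
\end{equation}
Arrival times occupy $K^m$ residues modulo $K^{2m}$, so any $K^{2m}$ consecutive steps contain at most $BK^m$ requests. A request is therefore lost with probability at most $C$, which proves the first bound. For the second, group the requests by $\lfloor t_j/K^{2m}\rfloor$. There are $N/(BK^m)$ groups, and times within a group differ by less than $K^{2m}$. The Cauchy--Schwarz inequality gives $Q(K^{2m})\ge\alpha(\nu)BK^m/N$. The bound now follows from $\ip\nu Q\le2$.

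Accepting type $(m,\ell)$ contributes $\gamma2^{\ell-m}$ to $V$ and $B\gamma(2K)^{\ell-m}$ to $C$. The table with price $K^{-m}$ for length $K^{2m}$ accepts exactly the types with $\ell\le m$. It has $V\ge n\gamma$ and $C\le2nB\gamma\le1/2$. By \eqref{eq:cantor}, its welfare is at least $n\gamma N/2$.

Now take a $d$-plan tariff $P$, and let $\nu$ and $C$ refer to it. Ignore the lengths at which it accepts nothing. At any other length $K^{2m}$, it accepts the types with $\ell\le\ell_m$ for some $\ell_m$. The contributions $V_m$ and $C_m$ of this length satisfy
\[
V_m\le2\gamma\,2^{\ell_m-m},\qquad C_m\ge B\gamma\,(2K)^{\ell_m-m}.
\]

\emph{Case 1: $\ell_m>m$.} Then $V_m\le2C_m/(BK)$. By \eqref{eq:cantor}, all such lengths together yield welfare at most $4N/(BK)\le32n\gamma N/K$.

\emph{Case 2: $\ell_m=m-e$ for some $e\ge0$.} Type $(m,\ell_m)$ accepts and type $(m,\ell_m+1)$ does not, so $K^{e-1}<P(K^{2m})/K^m\le K^e$. For one of the plans $(f,u)$, the middle quantity equals $fK^{-m}+uK^m$. The larger of these two terms lies in $(K^{e-2},K^e]$. For a given plan and a given term, this happens for at most two values of $m$. So at most $4d$ lengths correspond to each $e$. All lengths in this case together yield welfare at most $N\sum_{e\ge0}4d\cdot2\gamma2^{-e}=16d\gamma N$.

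The tariff therefore obtains at most a fraction
\[
\frac{64}K+\frac{32d}n\le\frac{64}z+\frac{64\log_2K}{z-2}=O\Bigl(\frac{\log z}z\Bigr)
\]
of the welfare of the table. \qed

\section{Proofs of Theorem~\ref{thm:when} and Proposition~\ref{prop:steady}}\label{app:when}

For a table $p$ with profile $\nu$, let $\rho=\sum_iw_iq_i$ be its mean mark, and let $\rho_i=Wq_i$ be the mean mark of the flat price $p_i$. We may assume that $\rho>0$. Note that
\begin{equation}\label{eq:load}
\sum_iw_i\,\frac{\rho_i}\rho=W .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:when}]
For the upper bound, let $a=\lceil W\rceil$, so that $\rho_i\le a\le\min(L,2W)$. Let $g$ be nonnegative, nondecreasing, and concave. Since $g(b)\ge bg(L)/L$ for $b\le L$, and by Jensen's inequality,
\[
\frac{\rho_i}Lg(L)\le\frac{\rho_i}\rho\ip\nu g,\qquad\ip{\nu^i}g\le q_i\,g(W)\le2\,\frac{\rho_i}a\,g(a).
\]
For $q_i>0$, two applications of Corollary~\ref{cor:order} and the definition of $\beta$ give
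\[
\alpha(\nu)\le\Bigl(2+\frac{8\rho_i}\rho\Bigr)A(L,\rho_i)\le\beta\Bigl(2+\frac{8\rho_i}\rho\Bigr)A(a,\rho_i)\le18\beta\Bigl(2+\frac{8\rho_i}\rho\Bigr)\alpha(\nu^i).
\]
The resulting bound also holds for $q_i=0$, when $\alpha(\nu^i)=\E N$. By \eqref{eq:load}, Lemma~\ref{lem:lottery} applies with $c=180\beta$.

For the lower bound, fix $0<\sigma\le a<L$; the case $a=L$ is trivial. Take values in $\{0,1\}$ and independent lengths in $\{a,L\}$, such that a job has value $1$ and length $b$ with probability $\sigma/(2b)$ for each $b\in\{a,L\}$. The table $(2,1)$ has mass $\sigma/(2L)$ on length $L$ and none on length $a$. By Corollary~\ref{cor:order} with $K=1/2$, it makes at least $A(L,\sigma)/6$ offers in expectation. Its revenue is thus at least $\sigma A(L,\sigma)/12$.

A flat price above $1$ obtains nothing. Any other flat price has mass at least $\sigma/(2a)$ on length $a$. By Corollary~\ref{cor:order} with $K=2$, it makes at most $18A(a,\sigma)$ offers in expectation, so its welfare is at most $18\sigma A(a,\sigma)$. The ratio is therefore at least $A(L,\sigma)/(216A(a,\sigma))$. Taking the supremum over $a$ and $\sigma$ completes the proof.
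\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:steady}]
Let $X_{\tau s}$ be the expected number of offers of server $s$ to source $\tau$ under $p$. Then $\sum_sX_{\tau s}\le\pi_\tau T$. Counting the steps in which $s$ is busy gives $\rho\sum_\tau X_{\tau s}\le T+L$.

Under the flat price $p_i$, let $Y_s$ be the expected number of offers of $s$. Let $b_\tau$ be the probability, averaged over the $T$ steps, that all servers in $\Gamma_\tau$ are busy when the turn of source $\tau$ comes. This event is independent of whether the source issues a request in that step, so $\alpha(\nu^i)=\sum_\tau\pi_\tau T(1-b_\tau)$. Server $s$ is busy for $\rho_iY_s$ steps in expectation, so $b_\tau\le\rho_iY_s/T$ for each $s\in\Gamma_\tau$. It follows that
\[
\alpha(\nu)=\sum_{\tau,s}X_{\tau s}(1-b_\tau)+\sum_{\tau,s}X_{\tau s}b_\tau\le\Bigl(1+\Bigl(1+\frac LT\Bigr)\frac{\rho_i}\rho\Bigr)\alpha(\nu^i).
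\]
By \eqref{eq:load}, Lemma~\ref{lem:lottery} applies with $c=2+L/T$.
\end{proof}

\end{document}
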